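# Quasistatic Signorini Contact with Arbitrarily Large Coulomb Friction in Plane Elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract** Existence is proved for the plane quasistatic contact problem with the exact Signorini and Coulomb laws and an arbitrary constant friction coefficient. The contact zone is a segment inside a straight part of the boundary, near which the material is homogeneous and isotropic and no loads act. The obstacle is piecewise analytic, for example a spline. Solutions are parametrized curves, along which physical time may stand still and jumps may occur. If the segment is shorter than a length depending only on the body and the friction coefficient, there is a solution without jumps. The main tool is a minimum principle for the increments of a shifted regularization, which holds for every friction coefficient.

**Keywords** Signorini problem, Coulomb friction, quasistatic evolution, augmented Lagrangian, minimum principle.

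## 1 Introduction

This paper is concerned with the solvability of the following problem for the displacement $u=(u_1,u_2)$ of a plane elastic body $\Omega$:

$$(QS)\qquad\begin{cases}-\operatorname{div}\sigma(u)=f(t)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma_D,\\ u_2\ge\psi,\quad p\ge0,\quad p\,(u_2-\psi)=0\ \text{ on }\Gamma,\\ |\tau|\le\mathcal Fp,\quad \tau\,\dot u_1=-\mathcal Fp\,|\dot u_1|\ \text{ on }\Gamma.\end{cases}$$

Here $\Gamma$ is a horizontal segment on the underside of the body, $(\tau,p)$ is the traction on it, and $\mathcal F>0$ is the friction coefficient. Tractions are prescribed on the rest of the boundary.

The problem goes back to [DL]. For small $\mathcal F$, a single time step was solved in [NJH, EJ], and the evolution in [A, RC]. The closest work is that of Ballard and Iurlano. They solve a single time step in plane isotropic elasticity for every $\mathcal F$ [BI1], and the plane evolution problem under a bound on the friction coefficient [BI2]. Beyond such a bound one has to expect jumps in time [BI2], as in the finite dimensional examples of [K, MMG]. The estimate of displacement increments by load increments, on which the existence proofs rest, is then lost.

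We remove the bound on $\mathcal F$. Our assumptions are that the boundary is straight near $\Gamma$, that the material there is homogeneous, isotropic and unloaded, and that $\psi$ is piecewise analytic in the sense of (A2) below.

- For every $\mathcal F$, every absolutely continuous load and every admissible initial state, $(QS)$ has a parametrized solution (Theorem 5.1). Coulomb's law holds almost everywhere along its continuous parts, and in incremental form across each jump.
- If $\Gamma$ is shorter than a length depending only on the body and $\mathcal F$, then $(QS)$ has a solution that is continuous in physical time, with absolutely continuous slip (Theorem 5.2).

To our knowledge these are the first existence theorems for $(QS)$, with coupled normal and tangential response and unregularized laws, that do not restrict $\mathcal F$. We make no claim about uniqueness, curved contact zones or three dimensions.

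Our starting point is the treatment of the scalar Signorini problem by Ito and Kunisch [IK]. They shift a penalty term and then use the maximum principle to obtain bounds independent of the penalty parameter. We shift both the normal and the tangential term. The Lamé system has no comparison principle, but we find two superharmonic quadratic functionals of the increment whose minimum cannot be attained on $\Gamma$. This bounds the increment on $\Gamma$ by its $L^2(\Omega)$ norm, for every $\mathcal F$. That norm is then bounded by the load increment plus the energy lost in the step.

Section 2 formulates the problem and describes the admissible states. Section 3 contains the minimum principle and the regularization. Increments are estimated in Section 4, and the existence theorems are proved in Section 5.

## 2 Problem formulation and admissible states

We identify $\mathbb R^2$ with $\mathbb C$, write $z=x+iy$, and set $\Gamma_0=[-1,1]$. The contact zone $\Gamma\subset\Gamma_0$ is a compact interval of positive length. The following is assumed throughout.

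**(A1)** $\Omega$ is a bounded Lipschitz domain, clamped on a nonempty relatively open set $\Gamma_D\subset\partial\Omega$. The elasticity tensor is bounded, symmetric and uniformly positive definite. There is an open neighborhood $B$ of $\Gamma_0$ with $\Omega\cap B=B\cap\{y>0\}$ and $B\cap\Gamma_D=\emptyset$, in which the material has constant Lamé moduli $\mu>0$, $\lambda>-\mu$.

**(A2)** $\psi$ is continuous on $\Gamma_0$. The segment $\Gamma_0$ splits into finitely many intervals on which $\psi$ coincides with functions $\psi_1,\dots,\psi_r$, each real analytic near all of $\Gamma_0$.

**(A3)** With $X=\{u\in H^1(\Omega)^2:u=0\text{ on }\Gamma_D\}$, the load satisfies $\ell\in W^{1,1}(0,T;X^*)$, and $\ell(t)$ vanishes on test functions supported in $B$.

A body force that is constant in $B$, such as gravity, can be reduced to (A3) by subtracting a cutoff of a displacement $y^2b(t)$ and shrinking $B$.

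We write $a$ for the elastic bilinear form, $\|u\|^2=a(u,u)$, and $|u|_\Omega$, $|u|_\Gamma$ for the $L^2$ norms. The free displacement $u^f(t)\in X$ solves $a(u^f(t),\cdot)=\ell(t)$. Let $Y$ be the closed subspace of those $u\in X$ for which

$$a(u,\varphi)=\ell[u](\varphi)+\langle\tau,\varphi_1\rangle+\langle p,\varphi_2\rangle\quad\text{for all }\varphi\in X,\tag{2.1}$$

where $\tau,p\in H^{1/2}(\Gamma)^*$ and $\ell[u]$ vanishes on test functions supported in $B$. The load $\ell[u]$ and the tractions $\tau,p$ are bounded linear functions of $u$. Tractions are extended by zero outside $\Gamma$.

A *state* is an element $u\in Y$ whose gap $g=u_2-\psi$ and tractions satisfy

$$g\ge0\text{ on }\Gamma,\qquad\langle p,g\rangle=0,\qquad|\langle\tau,\varphi\rangle|\le\mathcal F\langle p,|\varphi|\rangle\ \text{ for all }\varphi\in H^{1/2}(\Gamma).\tag{2.2}$$

The last condition says that $p$ and $\tau$ are measures with $|\tau|\le\mathcal Fp$. They have no atoms, because they belong to $H^{1/2}(\Gamma)^*$.

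A *step* is a pair of states $(u^-,u^+)$ whose increment $\xi=u^+-u^-$ satisfies

$$\langle\tau^+,\xi_1\rangle+\mathcal F\langle p^+,|\xi_1|\rangle=0.\tag{2.3}$$

By (2.2), equation (2.3) remains true with $\theta\xi_1$ in place of $\xi_1$ for every Lipschitz function $0\le\theta\le1$. The *loss* of the step is

$$\mathcal D=\mathcal F\langle p^+,|\xi_1|\rangle+\tfrac12\|\xi\|^2 .$$

Suppose that $\ell[u^+]=\ell(t)$. Since $\langle p^+,\xi_2\rangle=-\langle p^+,g^-\rangle\le0$, testing (2.1) with $\xi$ gives

$$\tfrac12\|u^+-u^f(t)\|^2+\mathcal D\le\tfrac12\|u^--u^f(t)\|^2.\tag{2.4}$$

We next recall the Kolosov–Muskhelishvili representation [M] in a convenient form. Put

$$\kappa=\frac{\lambda+3\mu}{\lambda+\mu},\qquad\beta=\frac{\kappa-1}{\kappa+1}\in(0,1),$$

and choose the unit of stress so that $2\mu=1+\beta$. Fix a rectangle $D=(-L,L)\times(0,h)$ with $L>1$ and $\overline D\subset B$. Let $\partial'D$ be the union of its closed lateral and top sides.

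For $u\in Y$ the Lamé equations say that $\Phi=(\partial_zu+\kappa^{-1}\overline{\partial_zu})/(1-\kappa^{-2})$ is holomorphic in $D$. The function

$$U=u+2i\kappa^{-1}y\,\overline\Phi\tag{2.5}$$

satisfies $\partial_zU=\Phi$ and is therefore harmonic. Since $\Phi\in L^2$ implies $y\Phi'\in L^2$, we have $U\in H^1(D)$. On $y=0$,

$$U=u,\qquad\tau+ip=-U_y+i\beta U_x.\tag{2.6}$$

For smooth $u$ this follows from $\sigma_{12}+i\sigma_{22}=2i\Phi-2i\mu u_x$. The general case follows by applying it to $u(\cdot+i\eta)$ and letting $\eta\to0$.

By elliptic regularity, all derivatives of $U$ are bounded by $C|u|_\Omega$ on $\overline D$ outside any neighborhood of $\Gamma_0$. The same holds near any boundary interval on which the tractions vanish.

The function

$$G=(\partial_xU_2+\beta\partial_yU_1)+i(\beta\partial_xU_1-\partial_yU_2)$$

is holomorphic, with boundary values $(1-\beta^2)u_2'-\beta\tau+ip$. By reflection, $G$ differs from $\frac1\pi\langle p,(\cdot-z)^{-1}\rangle$ by a function that is holomorphic across $y=0$ and real there. Hence, if $p$ and $\tau$ are measures,

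$$(1-\beta^2)u_2=Kp+\beta\Theta+\rho\quad\text{on }\Gamma.\tag{2.7}$$

Here $K$ has the positive kernel $\frac1\pi\log\frac4{|x-x'|}$ and $\Theta(x)=\tau([-1,x])$. The function $\rho$ is analytic, and weak convergence of $u$ implies uniform convergence of $\rho$. The form $\langle p,Kp\rangle^{1/2}$ is an equivalent norm on $H^{1/2}(\Gamma)^*$.

The next lemma uses an idea from [BI1]: in the plane, the coupling term in (2.7) is weaker than the logarithmic term.

**Lemma 2.1.** *Let $u_n\rightharpoonup u$ in $Y$, with $\ell[u_n]$ strongly convergent, $|\tau_n|\le\mathcal Fp_n$, $\limsup\langle p_n,u_{n,2}-\psi\rangle\le0$, and $u_2\ge\psi$ on $\Gamma$. Then $u_n\to u$ in $X$, and $u$ is a state.*

*Proof.* The positive measures $\mathcal Fp_n\pm\tau_n$ converge weakly to measures without atoms. Hence $\Theta_n\to\Theta$ uniformly. Since $\langle p,u_2-\psi\rangle\ge0$, (2.7) yields $\limsup\langle p_n,Kp_n\rangle\le\langle p,Kp\rangle$. Thus $p_n\to p$ strongly.

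Split the kernel into its truncation $K_M$ at height $M$ and the remainder $K^M\ge0$. The forms with the continuous kernel $K_M$ converge, and so $\langle p_n,K^Mp_n\rangle\to\langle p,K^Mp\rangle$. Consequently

$$\limsup\langle\tau_n,K\tau_n\rangle\le\langle\tau,K_M\tau\rangle+\mathcal F^2\langle p,K^Mp\rangle.$$

Letting $M\to\infty$ shows that $\tau_n\to\tau$ strongly. Now (2.1) gives $u_n\to u$, and (2.2) follows. □

Put $G_j=G-(1-\beta^2)\psi_j'$, which is defined near $\Gamma_0$ in the upper half-plane. A state is *nondegenerate* if no $G_j$ vanishes identically. A degenerate state has $p=\tau=0$, and $u_2-\psi_j$ is constant on $\Gamma_0$ for some $j$.

By (2.7), the gap of a state has a lower semicontinuous representative. It is nonnegative at every point of $\Gamma$, because $Kp$ is the limit of its one-sided averages. The components of $\{g>0\}$ are called *openings*. The tractions vanish on them, and by monotone convergence $g$ is continuous on the closure of each opening.

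The following result is in the spirit of Lewy's theorem [L] for the scalar problem.

**Proposition 2.1.** *Let $u_*$ be a nondegenerate state. The number of openings is uniformly bounded for all states in an $X$-neighborhood of $u_*$. Moreover $p_*,\tau_*\in L^1(\Gamma)$, and $p_*>0$ a.e. on $\{g_*=0\}$.*

*Proof.* Choose a rectangle $D_1\subset D$ whose bottom side contains $\Gamma_0$ in its interior and near which the $\psi_j$ are holomorphic. Choose it so that the functions $G_j$ of $u_*$ have no zeros on $\partial'D_1$. This is possible because they continue holomorphically across the real axis outside $\Gamma_0$. For states near $u_*$, the functions $|G_j'|$ and $1/|G_j|$ are then uniformly bounded on $\partial'D_1$.

Since $p\ge0$, we have $\operatorname{Im}G_j\ge-Cy$ in $D_1$. For small $\varepsilon>0$ and $\eta\ll\varepsilon$, the argument of $G_j+i\varepsilon$ therefore changes by less than $\pi$ along the bottom of $D_1\cap\{y>\eta\}$. By the argument principle, $G_j+i\varepsilon$ has at most $N$ zeros in $D_1$, with $N$ independent of the state and of small $\varepsilon$.

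Consider an opening whose closure lies in the interior of $\Gamma$ and of the $j$-th piece of $\psi$. This covers all openings except a bounded number. The gap vanishes at its ends and has an interior maximum point $x_0$. On the opening $G_j=(1-\beta^2)g'$, so

$$G_j(z)=-\alpha(z-x_0)^k(1+o(1))\quad\text{with }\alpha>0\text{ and }k\text{ odd}.$$

For small $\varepsilon$, the function $G_j+i\varepsilon$ thus has a zero near $x_0$ with $\arg(z-x_0)$ close to $\pi/(2k)$. This zero lies in $D_1$. Hence there are at most $N$ such openings.

It follows that $\{g_*=0\}$ is a finite union of intervals and points. On an interval where $g_*=0$ and $\psi=\psi_j$, the boundary value of $G_j$ is the measure $-\beta\tau_*+ip_*$. So $G_j$ belongs to the Hardy class $H^1$ of small half-discs. By the theorems of F. and M. Riesz [D], this measure is absolutely continuous with a.e. nonzero density. Since $|\tau_*|\le\mathcal Fp_*$ and there are no atoms, the remaining claims follow. □

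In particular, the tractions of every state are integrable, and the pairings above are integrals.

## 3 A minimum principle and a shifted regularization

Let $\xi\in Y$, and let $U$ be its harmonic function (2.5). Given a unit vector $e$, complete it to a positively oriented basis $(e^\perp,e)$ and put

$$V=U\cdot e^\perp,\quad W=U\cdot e,\quad P=\beta V_x-W_y,\quad Q=W_x+\beta V_y.$$

Then $G_e=Q+iP$ is holomorphic. By (2.6), on $y=0$,

$$P=(\tau,p)\cdot e,\qquad Q=(1-\beta^2)W_x-\beta\,(\tau,p)\cdot e^\perp.\tag{3.1}$$

Define $\Xi_e$ in $D$ by

$$\partial_x\Xi_e=-\beta VP-WQ,\qquad\partial_y\Xi_e=-\beta VQ+WP,\tag{3.2}$$

with the normalization $\Xi_e=-\frac12(1-\beta^2)W^2$ at the corner $(-L,0)$. Since $Q_x=P_y$ and $Q_y=-P_x$, the curl of the field (3.2) is $PQ-QP=0$, so $\Xi_e$ is well defined. Its divergence is

$$\Delta\Xi_e=-P^2-Q^2=-|G_e|^2.\tag{3.3}$$

On any interval of $y=0$ up to which $U$ is $C^1$, (3.1) gives

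$$\partial_x\Big(\Xi_e+\tfrac12(1-\beta^2)(\xi\cdot e)^2\Big)=\beta(\xi_2\tau-\xi_1p).\tag{3.4}$$

The key point is that the right-hand side does not depend on $e$.

Let $e_\pm=(\pm1,\mathcal F)/\sqrt{1+\mathcal F^2}$ and $\Xi_\pm=\Xi_{e_\pm}$. Note that $\Xi_{-e}=\Xi_e$. We use these functions in the manner of the classical $P$-functions [S].

**Proposition 3.1.** *Suppose that $U\in C^1(\overline D)$ and that*

$$p\,\xi_2\le0,\qquad\tau\,\xi_1\le\mathcal F|p|\,|\xi_1|\quad\text{on }\Gamma.\tag{3.5}$$

*Suppose also that $p=0$ wherever $\xi_2=0$ on $\Gamma$, or leave this undetermined; it is not needed. Then $\min(\Xi_+,\Xi_-)$ attains its minimum over $\overline D$ on $\partial'D$.*

*Proof.* Suppose not. By (3.3), the minimum is attained at a point $x_0$ of the open bottom side, and it is smaller than all values on $\partial'D$. Note that (3.5) holds on the whole bottom side.

Choose $b_1,b_2\in\{-1,1\}$ as follows. If $\xi_i(x_0)\ne0$, let $b_i=\operatorname{sgn}\xi_i(x_0)$. If $\xi_1(x_0)=0$, require $b_1\tau(x_0)\le0$. If $\xi_2(x_0)=0$, require $b_2p(x_0)\le0$. By (3.5), $b_2p=-|p|$ and $b_1\tau\le\mathcal F|p|$ at $x_0$. For $e=(b_1,b_2\mathcal F)/\sqrt{1+\mathcal F^2}$ we therefore have

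$$P\le0,\qquad W=\max_\pm|\xi\cdot e_\pm|\qquad\text{at }x_0.$$

By (3.4) and the normalization, $\Xi_e+\frac12(1-\beta^2)(\xi\cdot e)^2$ is independent of $e$ on the bottom side. Hence $\Xi_e(x_0)=\min_\pm\Xi_\pm(x_0)$, and the nonconstant superharmonic function $\Xi_e$ has its minimum at $x_0$.

Hopf's lemma gives $\partial_x\Xi_e=0$ and $\partial_y\Xi_e>0$ at $x_0$. By (3.2), $\xi(x_0)\neq0$, so $W>0$. Again by (3.2),

$$(W^2+\beta^2V^2)\,P=W\,\partial_y\Xi_e-\beta V\,\partial_x\Xi_e>0\quad\text{at }x_0.$$

This contradicts $P\le0$. □

Only (3.5) and the regularity of $U$ were used.

By the regularity away from $\Gamma_0$, there is a constant $C_0$, independent of $\Gamma$ and $\psi$, such that $|\Xi_\pm|\le C_0|\xi|_\Omega^2$ on $\partial'D$ for all $\xi\in Y$. We call $\xi\in Y$ *controlled* if

$$\Xi_\pm\ge-C_0|\xi|_\Omega^2\quad\text{in }D.$$

The controlled elements form a closed cone in $Y$. It contains every $\xi$ to which Proposition 3.1 applies.

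**Corollary 3.1.** *If $\xi$ is controlled, then*

$$\int_Dy|\nabla U|^2+\sup_{0\le y<h}\int_{-L}^L|U(x,y)|^2dx\le C|\xi|_\Omega^2,$$

*with $C$ independent of $\Gamma$ and $\psi$. In particular $|\xi|_\Gamma\le C|\xi|_\Omega$.*

*Proof.* Let $0\le\chi\in C_c^\infty((-L,L)\times(-h,h))$ equal $1$ near $\Gamma_0$. For smooth $F$ and $\eta>0$, Green's formula reads

$$\int\chi F(x,\eta)\,dx=\int_{y>\eta}(y-\eta)\chi\,\Delta F-\int_{y>\eta}F\,\Delta\big((y-\eta)\chi\big).$$

The last integrand is supported away from $\Gamma_0$. For $F=\Xi_\pm$ and $F=|U|^2$, the last term is therefore $O(|\xi|_\Omega^2)$.

Take $F=\Xi_\pm$ and let $\eta\to0$. By (3.3) and the lower bound on $\Xi_\pm$, we obtain $\int y\chi|G_{e_\pm}|^2\le C|\xi|_\Omega^2$. Now $G_e$ is real-linear in $e$, and

$$G_{(1,0)}=2\partial_zU_1-2i\beta\,\partial_zU_2,\qquad G_{(0,1)}=2i\beta\,\partial_zU_1+2\partial_zU_2.$$

Since $\beta<1$ and $e_\pm$ span $\mathbb R^2$, we have $|\nabla U|^2\le C(|G_{e_+}|^2+|G_{e_-}|^2)$. This proves the first bound. Taking $F=|U|^2$ gives the second. □

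We now construct steps with controlled increments. The normal law is shifted as in [IK]. The friction law is written as a projection, as in [AC], and is shifted by the traction of the previous step.

**Proposition 3.2.** *Let $0=t_0<\dots<t_n=T$, and let $u^0$ be a state with load $\ell(0)$. There are states $u^k$ with loads $\ell(t_k)$ such that each $(u^{k-1},u^k)$ is a step with controlled increment.*

*Proof.* *The shift.* By Proposition 2.1, the tractions of $u^0$ are carried by finitely many intervals on which $g^0=0$. Cutting off and mollifying, we obtain smooth $\bar\tau_\varepsilon,\bar p_\varepsilon$ with $|\bar\tau_\varepsilon|\le\mathcal F\bar p_\varepsilon$, compactly supported in the interiors of these intervals. They converge to $\tau^0,p^0$ in $H^{1/2}(\Gamma)^*$.

Let $u^0_\varepsilon\in Y$ have these tractions and the load $\ell(0)$. Mollifying $g^0$ on a finer scale gives smooth $g^0_\varepsilon\ge0$ with $\bar p_\varepsilon g^0_\varepsilon=0$ and $g_\varepsilon^0\to g^0$ in $H^{1/2}(\Gamma)$. Then $\psi_\varepsilon=u^0_{\varepsilon,2}-g^0_\varepsilon$ tends to $\psi$ in $H^{1/2}(\Gamma)$.

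Let $\varrho(x)=\operatorname{dist}(x,\mathbb R\setminus\Gamma)\le1$. Choose $c=c(\varepsilon)\to\infty$ so fast that $\int_\Gamma\bar p_\varepsilon^2/(c\varrho)\to0$.

*The regularized problems.* We drop the index $\varepsilon$ where possible. For $k\ge1$ we seek $u^k\in Y$ with load $\ell(t_k)$ and tractions

$$p^k=\max(0,\bar p-c\varrho\,g^k),\qquad\tau^k=\Pi_{p^k}(\tau^{k-1}-c\,\xi_1).\tag{3.6}$$

Here $g^k=u_2^k-\psi_\varepsilon$, $\xi=u^k-u^{k-1}$, and $\Pi_p$ is the projection onto $[-\mathcal Fp,\mathcal Fp]$. Because of the shift, the first equation also holds for $k=0$.

Put $E_k=\int_\Gamma(p^k)^2/(c\varrho)$. From (3.6) we have $c\varrho\,p^kg^k=p^k(\bar p-p^k)$ and $c\,\tau^k\xi_1\le\tau^k\tau^{k-1}-(\tau^k)^2$. Hence

$$\int_\Gamma p^kg^k\le\tfrac12(E_0-E_k),\qquad\int_\Gamma\tau^k\xi_1\le\tfrac14\mathcal F^2E_{k-1}.\tag{3.7}$$

Test (2.1) with $u^k-\varphi$, where $\varphi$ is a bounded extension of the trace $(u_1^{k-1},\psi_\varepsilon)$. By (3.7) and induction, $\|u^k\|$ and $E_k$ are bounded uniformly in $\varepsilon$. The bound on $\|u^k\|$ persists if the right-hand side of (2.1) is multiplied by a factor in $[0,1]$. Since the trace is compact into $L^2(\Gamma)$, the Leray–Schauder theorem provides a solution.

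*The increments.* The tractions lie in $L^q(\Gamma)$ for all $q<\infty$, so $u^k$ is Hölder continuous on $\overline D$. By (3.6) and induction, the tractions are then Hölder continuous and vanish at the ends of $\Gamma$. Thus $u^k\in C^{1,\alpha}(\overline D)$. Consequently $\Phi$ is Hölder continuous, $y\Phi'\to0$ as $y\to0$, and $U\in C^1(\overline D)$.

Monotonicity of the first law in (3.6) gives $(p^k-p^{k-1})\xi_2\le0$. Next write

$$\tau^k-\tau^{k-1}=\big[\Pi_{p^k}(\tau^{k-1}-c\xi_1)-\Pi_{p^k}\tau^{k-1}\big]+\big[\Pi_{p^k}\tau^{k-1}-\Pi_{p^{k-1}}\tau^{k-1}\big].$$

The first bracket has nonpositive product with $\xi_1$. The second is at most $\mathcal F|p^k-p^{k-1}|$ in modulus. So the increment satisfies (3.5) and is controlled.

*The limit.* Assume that $u_\varepsilon^{k-1}$ converges in $X$ and that $E_{k-1}\to0$. This is true for $k=1$. Since $\int c\varrho\min(g^k,0)^2\le E_k$, any weak limit of $u^k_\varepsilon$ satisfies $u_2\ge\psi$. By (3.7) and Lemma 2.1, a subsequence converges strongly to a state. Then $\int p^kg^k\to0$, and (3.7) gives $E_k\to0$.

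The projection formula says that $\omega=\tau^{k-1}-c\xi_1-\tau^k$ satisfies $\tau^k\omega=\mathcal Fp^k|\omega|$. Therefore

$$0\le\int_\Gamma\big(\tau^k\xi_1+\mathcal Fp^k|\xi_1|\big)\le\frac{2\mathcal F}c\int_\Gamma p^k|\tau^{k-1}-\tau^k|\le C(E_k+E_{k-1})\to0.$$

This gives (2.3) in the limit. The limit increment is controlled, since the controlled cone is closed. □

## 4 Estimates for the increments

We first show that controlled sequences cannot hide a singularity at finitely many points. In the next statement the contact zone may depend on $n$.

**Proposition 4.1.** *Let $\xi_n$ be controlled and bounded in $L^2(\Omega)$, with $\ell[\xi_n]\to0$ in $X^*$. Let $\Sigma\subset\Gamma_0$ be finite, and suppose that every component $I$ of $(-L,L)\setminus\Sigma$ has one of the following properties:*

*(a) on each compact subset of $I$, the tractions of $\xi_n$ vanish for large $n$;*

*(b) $\xi_n\to0$ in $L^2_{\rm loc}(I)$.*

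*Then $\xi_n\to0$ in $L^2(\Omega)$.*

*Proof.* For Lipschitz functions $\theta$ we have

$$\|\theta\xi\|^2\le a(\xi,\theta^2\xi)+C\int_\Omega|\nabla\theta|^2|\xi|^2.\tag{4.1}$$

Hence $\xi_n$ is bounded in $H^1$ away from $\Gamma_0$. By (2.5), $|\xi_n|\le|U_n|+Cy|\nabla U_n|$. Corollary 3.1 therefore gives $\int_{D\cap\{y<\eta\}}|\xi_n|^2\le C\eta$. So every subsequence has a further subsequence converging in $L^2(\Omega)$ to some $\xi$. We show that $\xi=0$.

The harmonic function $U$ of $\xi$ is the Poisson integral in $D$ of the weak $L^2$ limit of the boundary values of $U_n$. The functions $\Xi_\pm$ of $\xi$ are bounded below. In case (a), $U$ is smooth up to $I$ and the tractions vanish there. In case (b), $U$ vanishes on $I$ and is smooth up to $I$ by reflection.

In both cases the right-hand side of (3.4) vanishes on $I$. Thus

$$\Xi_\pm=\text{const}-\tfrac12(1-\beta^2)(\xi\cdot e_\pm)^2\quad\text{on }I,$$

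and the lower bound on $\Xi_\pm$ implies that $\xi$ is bounded on $I$. There are only finitely many intervals, so $U$ is bounded in $D$. Then $y\nabla U$ and $\xi$ are bounded near $\Gamma_0$.

On each $I$ either the displacement or the traction vanishes. Integration by parts therefore gives $a(\xi,\theta^2\xi)=0$ whenever $\theta$ vanishes near $\Sigma$. Choose logarithmic cutoffs $\theta\to1$, with gradients supported near $\Sigma$ and $\int|\nabla\theta|^2\to0$. Then (4.1) yields $\xi=0$. □

**Proposition 4.2.** *Let $(u_n^-,u_n^+)$ be steps with nonzero controlled increments, and let $u_n^\pm\to u_*$ in $X$, where $u_*$ is a nondegenerate state. Put $\xi_n=(u_n^+-u_n^-)/|u_n^+-u_n^-|_\Omega$. Along a subsequence, $\xi_{n,1}\to v$ in $L^1(\Gamma)$, where*

$$\tau_*v+\mathcal Fp_*|v|=0\quad\text{a.e. on }\Gamma.\tag{4.2}$$

*If also $\langle p_n^+,|\xi_{n,1}|\rangle\to0$, then this subsequence satisfies the alternative (a), (b) of Proposition 4.1 for some finite set $\Sigma$.*

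*Proof.* By Proposition 2.1 we may assume that the endpoints of the openings of $u_n^\pm$ are bounded in number and converge. Let $\Sigma$ consist of their limits, the ends of $\Gamma$, and the break points of $\psi$.

Let $I\subset\Gamma$ be a component of the complement of $\Sigma$. After a further extraction, each of the two sequences is either *open* or *closed* on $I$. This means that, on each compact subset of $I$ and for large $n$, either the tractions vanish or the gap vanishes. If one sequence were open and the other closed, then $g_*=p_*=\tau_*=0$ on $I$. Some $G_j$ would vanish identically, which is excluded.

If both are open, then (a) holds, and $\xi_n$ is bounded in $C^1$ on compact subsets of $I$. Moreover $p_*=\tau_*=0$ on $I$. Property (a) also holds on the components outside $\Gamma$.

Suppose that both are closed. Write $U_n=V_n+iW_n$ and $v_n=\xi_{n,1}$. Let $0\le\theta\le1$ be a smooth cutoff supported near a compact subinterval of $I$. There $W_n=0$ on $y=0$ for large $n$. By reflection and Corollary 3.1, $\partial_yW_n$ is uniformly bounded on the support of $\theta$. By (2.6), the tractions of $\xi_n$ are

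$$\tau_n=-\partial_yV_n,\qquad p_n=\beta v_n'-\partial_yW_n.$$

Subtracting (2.2) for $u_n^-$ from the localized form of (2.3) gives

$$\langle\tau_n,\theta^2v_n\rangle\le-\mathcal F\langle p_n,\theta^2|v_n|\rangle.$$

For smooth functions, and by density for $v_n\in H^{1/2}$, we have $\langle v_n',\theta^2|v_n|\rangle=-\frac12\int(\theta^2)'v_n|v_n|$. Consequently

$$\int_D|\nabla(\theta V_n)|^2\le\int_DV_n^2|\nabla\theta|^2+\frac{\beta\mathcal F}2\int_I(\theta^2)'v_n|v_n|+\mathcal F\int_I\theta^2|v_n|\,\partial_yW_n\le C,$$

by Corollary 3.1.

Along a subsequence, $\theta^2v_n$ and $\theta^2|v_n|$ therefore converge weakly in $H^{1/2}$ and strongly in $L^2$. The tractions of $u_n^+$ converge strongly, so the localized form of (2.3) passes to the limit:

$$\int_I\theta^2(\tau_*v+\mathcal Fp_*|v|)=0.$$

The integrand is nonnegative, which proves (4.2) on $I$. Under the additional hypothesis we also obtain $\int\theta^2p_*|v|=0$. Since $p_*>0$ a.e. on $I$ by Proposition 2.1, we get $v=0$ there, and (b) holds.

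Finally, $v_n$ is bounded in $L^2(\Gamma)$ and converges in $L^2_{\rm loc}(\Gamma\setminus\Sigma)$. Hence it converges in $L^1(\Gamma)$. □

**Theorem 4.1.** *(i) Let $\mathcal K$ be a compact set of nondegenerate states. There is a constant $C$ such that every step with controlled increment $\xi$, and with $u^-\in\mathcal K$ or $u^+\in\mathcal K$, satisfies*

$$|\xi|_\Omega+|\xi|_\Gamma\le C\big(\|\ell[\xi]\|_{X^*}+\mathcal D\big).$$

*(ii) There are $l_0>0$ and $C$, depending only on the data in (A1) and on $\mathcal F$, such that for $|\Gamma|\le l_0$ every controlled $\xi$ satisfies*

$$|\xi|_\Omega+|\xi|_\Gamma\le C\|\ell[\xi]\|_{X^*}.$$

*Proof.* By Corollary 3.1 it suffices to bound $|\xi|_\Omega$.

(i) Otherwise there are steps with $m_n=|u_n^+-u_n^-|_\Omega>n(\|\ell[u_n^+-u_n^-]\|_{X^*}+\mathcal D_n)$. Since $m_n^2\le C\mathcal D_n$, we have $m_n\to0$ and $\mathcal D_n\to0$. Hence, along a subsequence, $u_n^+$ and $u_n^-$ converge to the same state in $\mathcal K$. The normalized increments satisfy $\ell[\xi_n]\to0$ and $\langle p_n^+,|\xi_{n,1}|\rangle\to0$. Propositions 4.2 and 4.1 give $\xi_n\to0$ in $L^2(\Omega)$, contradicting $|\xi_n|_\Omega=1$.

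(ii) Otherwise there are zones $\Gamma_n$ shrinking to a point $x_0$ and controlled $\xi_n$ with $|\xi_n|_\Omega=1$ and $\ell[\xi_n]\to0$. This contradicts Proposition 4.1 with $\Sigma=\{x_0\}$. □

## 5 Existence of quasistatic evolutions

Since $(QS)$ is rate independent, time may be reparametrized. As in [EM], we use this freedom to resolve fast transitions. We write $\tau(s),p(s)$ for the tractions of $u(s)$.

**Definition 5.1.** *A parametrized solution of $(QS)$ with initial state $u^0$ consists of a nondecreasing Lipschitz surjection $t:[0,1]\to[0,T]$, a curve $u\in C([0,1];Y)$ with $u(0)=u^0$, and an open set $J\subset(0,1)$, with the following properties.*

*(i) For every $s\notin J$, $u(s)$ is a state with load $\ell(t(s))$.*

*(ii) On each component $(s^-,s^+)$ of $J$, the function $t$ is constant, $u$ is affine, and $(u(s^-),u(s^+))$ is a step.*

*(iii) On the relatively open set $\mathcal O=\{s:p(s)\ne0\}$, $u$ is locally Lipschitz with values in $L^2(\Omega)^2$, and its trace is locally Lipschitz with values in $L^2(\Gamma)^2$. For a.e. $s\in\mathcal O\setminus J$,*

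$$\tau(s)\,\partial_su_1(s)=-\mathcal Fp(s)\,|\partial_su_1(s)|\quad\text{a.e. on }\Gamma.\tag{5.1}$$

Outside $\mathcal O$ there is no contact force, and the friction law imposes nothing. The components of $J$ are the jumps. By (2.4), the potential energy decreases across each of them by at least its loss. Every physical time is attained at some $s\notin J$.

**Theorem 5.1.** *Let (A1)–(A3) hold, let $\mathcal F>0$ be arbitrary, and let $u^0$ be a state with load $\ell(0)$. Then $(QS)$ has a parametrized solution with initial state $u^0$. If $u_2^f(t)-\psi_j$ is nonconstant on $\Gamma_0$ for all $t$ and $j$, the Lipschitz bounds in (iii) hold uniformly on $[0,1]$.*

*Proof.* *Discrete curves.* Apply Proposition 3.2 with $t_k=kT/n$. By (2.4),

$$\|u^k-u^f(t_k)\|\le\|u^{k-1}-u^f(t_{k-1})\|+\int_{t_{k-1}}^{t_k}\|\dot\ell\|_{X^*}\,dt.$$

Thus the $u^k$ are bounded independently of $n$. Summing (2.4) then gives $\sum_k\mathcal D_k\le C$. By Lemma 2.1, all $u^k$ lie in a fixed compact set $\mathcal S$ of states with loads in $\ell([0,T])$. Put

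$$d_k=t_k-t_{k-1}+\int_{t_{k-1}}^{t_k}\|\dot\ell\|_{X^*}\,dt+\mathcal D_k,\qquad S_n=\sum_kd_k\le C,\qquad s_k=\frac1{S_n}\sum_{j\le k}d_j.\tag{5.2}$$

Let $\hat t_n$, $\hat u_n$ and $\hat u^f_n$ be the piecewise affine functions with values $t_k$, $u^k$ and $u^f(t_k)$ at $s_k$. The functions $\hat t_n$ and $\hat u_n^f$ are uniformly Lipschitz. The curves $\hat u_n$ take values in the closed convex hull $\mathcal C$ of $\mathcal S$, which is compact.

*Compactness.* Let $M(u)=\langle p,1\rangle$ be the total normal force. For $\eta>0$, the set $\mathcal S\cap\{M\ge\eta\}$ is compact and consists of nondegenerate states. By Theorem 4.1(i),

$$|\partial_s\hat u_n|_\Omega+|\partial_s\hat u_n|_\Gamma\le C_\eta\quad\text{wherever }M(\hat u_n)\ge\eta.\tag{5.3}$$

On $\mathcal C$, the equation $M=0$ forces $p=\tau=0$. By compactness there is therefore a function $\omega(\eta)\to0$ such that $|\hat u_n-\hat u_n^f|_\Omega\le\omega(\eta)$ wherever $M(\hat u_n)\le\eta$.

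Given $s<s'$, split $[s,s']$ at the first and last points where $M(\hat u_n)\le\eta$, if there are any. This yields

$$|\hat u_n(s')-\hat u_n(s)|_\Omega\le(C_\eta+C)(s'-s)+2\omega(\eta).$$

Hence the curves are equicontinuous in $L^2(\Omega)^2$. They are also equicontinuous in $X$, because $\mathcal C$ is compact.

Along a subsequence, $\hat t_n\to t$ and $\hat u_n\to u$ uniformly, and the sets of nodes $\{s_k\}$ converge in the Hausdorff metric to a closed set $\mathcal N$. Put $J=[0,1]\setminus\mathcal N$.

For $s\in\mathcal N$, $u(s)$ is a strong limit of states, which gives (i). Each component of $J$ is a limit of single intervals $(s_{k-1},s_k)$. Since $t_k-t_{k-1}\to0$ and (2.3) is preserved under strong convergence, (ii) follows. The Lipschitz property in (iii) follows from (5.3). Under the last hypothesis of the theorem, all of $\mathcal S$ is nondegenerate, so (5.3) holds with $\eta=0$.

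*The friction law.* Let $s_*\in\mathcal O\cap\mathcal N$ be a point at which the trace of $u_1$ is differentiable and which is a limit from the right of points of $\mathcal N$. Almost every point of $\mathcal O\setminus J$ has these properties. Put $u_*=u(s_*)$ and

$$\Lambda(v)=\int_\Gamma\frac{\tau_*v+\mathcal Fp_*|v|}{1+p_*}\,dx.$$

This functional is nonnegative, sublinear and continuous on $L^1(\Gamma)$.

Let $\varepsilon>0$. There is a neighborhood of $u_*$ such that every step with both states in it and with controlled increment $\xi$ satisfies

$$\Lambda(\xi_1)\le\varepsilon|\xi|_\Omega.$$

Indeed, a sequence of counterexamples converging to $u_*$ would contradict (4.2).

Take $s'\in\mathcal N$ with $s'>s_*$ close to $s_*$. For large $n$, sum the last inequality over the steps between nodes converging to $s_*$ and to $s'$. With (5.3) and $\eta=M(u_*)/2$ we obtain

$$\Lambda\big(u_1(s')-u_1(s_*)\big)\le\varepsilon\,C_\eta\,(s'-s_*).$$

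Divide by $s'-s_*$ and let $s'\downarrow s_*$, and then let $\varepsilon\to0$. It follows that $\Lambda(\partial_su_1(s_*))=0$. Since the integrand of $\Lambda$ is nonnegative, this is (5.1). □

**Theorem 5.2.** *Let (A1)–(A3) hold, let $\mathcal F>0$ be arbitrary, and let $|\Gamma|\le l_0$, where $l_0$ is the length in Theorem 4.1(ii). For every state $u^0$ with load $\ell(0)$ there is $u\in C([0,T];X)$ with $u(0)=u^0$ such that $u(t)$ is a state with load $\ell(t)$ for every $t$,*

$$|u(t')-u(t)|_\Omega+|u(t')-u(t)|_\Gamma\le C\int_t^{t'}\|\dot\ell\|_{X^*}\qquad(t<t'),\tag{5.4}$$

*and $\tau\,\dot u_1=-\mathcal Fp\,|\dot u_1|$ a.e. on $\Gamma$ for a.e. $t$.*

*Proof.* Repeat the preceding proof with $\mathcal D_k$ omitted from (5.2). Theorem 4.1(ii) gives (5.3) with $\eta=0$.

The nodes are now $s_k=s(t_k)$, where $s(t)$ is a fixed multiple of $t+\int_0^t\|\dot\ell\|_{X^*}$. They become dense, so $J=\emptyset$, and $t(s)$ is the Lipschitz inverse of the absolutely continuous function $s(t)$.

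Regard $u$ as a function of $t$. Summing the estimate of Theorem 4.1(ii) gives (5.4). The map $s\mapsto t(s)$ sends null sets to null sets, so (5.1) and the chain rule give the friction law for a.e. $t$ with $p(t)\ne0$. At the other times both sides vanish. □

**Remark 5.1.** The length $l_0$ depends neither on the load nor on the obstacle. Thus, for a given body and any friction coefficient, no load history satisfying (A3) forces a jump on a sufficiently short contact zone. The proof does not give an explicit value of $l_0$.
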